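# Computing maximum Borel flows with bounded storage

Claude

*Autonomous unpublished manuscript*

### An exact algorithm for piecewise constant data and positive storage capacities

**Abstract** Borel flows describe discrete and continuous network flows over time in one model. They obey a MaxFlow-MinCut Theorem, but its proof does not yield a finite algorithm.

We give an exact algorithm for instances in which every arc capacity consists of finitely many atoms and a piecewise constant rate, and every storage capacity is piecewise constant and positive throughout the time horizon. Transit times are arbitrary nonnegative reals. The number of arithmetic operations is polynomial in the number of input data and in $\Lambda=\rho\tau/U_{\min}$. Here $\rho$ is the sum of the peak rates of the arcs, $\tau$ is the largest transit time of an arc with nonzero rate, and $U_{\min}$ is the least storage capacity. The bound does not depend on the time horizon, and the algorithm is strongly polynomial whenever $\Lambda$ is polynomially bounded. We also show that a piecewise constant maximum flow may need $\Omega(\Lambda^{1/3})$ pieces, that none need exist without storage, and that the problem is NP-hard when $\Lambda$ is unrestricted.

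**Keywords** Network Flows · Flows Over Time · Borel Flows · Storage Capacities · Submodular Flows

## 1 Introduction

In a network flow over time, material needs time to cross an arc and may wait at the nodes. Ford and Fulkerson [9] showed that, for constant capacities, a maximum flow over time comes from a single static minimum cost flow, and waiting is never needed. When capacities vary with time, waiting becomes useful and the size of the storage facilities affects the optimum.

The duality theory of the time-varying problem is well developed. Anderson, Nash, and Philpott [2] prove a MaxFlow-MinCut Theorem with storage capacities and zero transit times, and Philpott [16] adds transit times. Koch, Nasrabadi, and Skutella [14] let flows and capacities be Borel measures. Their motivating example is an oil network, in which pipelines give densities, scheduled vehicles give atoms, and tanks bound the storage. Their proof uses a reachability procedure that in general does not terminate, and they leave the design of a finite algorithm open.

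Efficient exact algorithms are known in special cases. Hoppe and Tardos [12] handle piecewise constant capacities with *unbounded* storage, and Chawla and Sheridan [4] compute the optimum value faster when all transit times are also equal. Ogier [15] and Fleischer [6] allow bounded storage but require *zero* transit times. Akrida et al. [1] allow bounded storage when arcs are available only at explicitly listed instants. With *no* storage, Bläsius, Feilhauer, and Westenfelder [3] prove NP-hardness and exhibit optimal flows of necessarily exponential complexity.

For continuous flows with both transit times and finite tanks, the exact methods known to us rely on a common time unit. This is true of time-expanded networks, whose size is the horizon divided by that unit, and of Pullan's structural results for rational transit times [17].

**Contribution of the paper.** We compute a maximum Borel flow exactly when the data are piecewise constant, apart from finitely many atoms, and the storage capacities are positive. The number of operations is polynomial in the number of input data and in a parameter $\Lambda$, which compares the content of the pipelines with the smallest tank. It does not depend on the horizon or on the arithmetic nature of the transit times. Thus, for these instances, the finite algorithm sought in [14] exists. The strongly polynomial range includes unbounded storage as well as zero transit times with positive storage. We make no attempt to keep the degree of the polynomial small.

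There are three ideas.

1. If each tank has only a lower bound or only an upper bound, the problem is the intersection of two Hoppe–Tardos polyhedra, one for flow and one for empty space.
2. During a short period a tank cannot be both empty and full. We need not guess which bound matters, since each query to a certain submodular function determines the answer.
3. Far from any change in the data, storage bounds do not affect the optimum value. They can be dropped and then restored exactly, with an effort independent of the length of the period.

We use the algorithms for transshipments over time and for submodular flows as subroutines, and Lemma 3 is essentially a reduction from [12]. Moving the switches of a cut towards changes in the data is related to the critical times of [4]. Averaging time-shifted flows is familiar from the approximation schemes of Fleischer and Skutella [7].

**Outline.** Section 2 defines the problem, and Section 3 gives a cut criterion. Sections 4, 5, and 6 develop the three ideas. The main theorem follows in Section 7. Section 8 contains the lower bounds, and Section 9 lists open questions. Appendix A states the results that we quote, and Appendix B proves two technical lemmas.

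## 2 Borel flows with step data

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs, possibly with loops and parallel arcs. No arc enters the source $s$ or leaves the sink $t$. Arc $e$ has a transit time $\tau_e\ge0$ and a capacity $u_e$, which is a finite Borel measure on $\mathbb R$. As in [14], an *$s$-$t$ Borel flow* consists of measures $0\le x_e\le u_e$ whose *levels*

$$Y_v(\theta):=\sum_{e\in\delta^-(v)}x_e\big((-\infty,\theta-\tau_e]\big)-\sum_{e\in\delta^+(v)}x_e\big((-\infty,\theta]\big)$$

satisfy $0\le Y_v\le U_v$ for all $v\ne s,t$. Its value is $\sum_{e\in\delta^+(s)}x_e(\mathbb R)$.

A *step function* has finitely many constant pieces. In a *step instance* with horizon $T$:

- each $u_e$ is concentrated on $[0,T-\tau_e]$ and consists of finitely many atoms and a step density $r_e$;
- each $U_v$ is a right-continuous step function that vanishes outside $[0,T)$.

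A *step flow* likewise consists of finitely many atoms and step densities. The *size* $N$ is the total number of nodes, arcs, atoms, and pieces. We set

$$\rho:=\sum_e\max_\theta r_e(\theta),\quad \tau:=\max_{e:\,r_e\ne0}\tau_e,\quad U_{\min}:=\min_{v\ne s,t}\ \min_{0\le\theta<T}U_v(\theta),\quad \Lambda:=\frac{\rho\tau}{U_{\min}}.$$

Atoms do not contribute to $\Lambda$. Unbounded storage can be replaced by a finite bound larger than both $\sum_e u_e(\mathbb R)$ and $\rho\tau$.

> **Maximum Borel Flow Problem with step data**
> *Input:* A step instance with $U_{\min}>0$.
> *Task:* Find an $s$-$t$ Borel flow of maximum value.

We count additions, subtractions, multiplications, divisions, and comparisons of reals. An algorithm is *strongly polynomial* if this count is polynomial in the number of input data and, on rational input, all intermediate numbers have polynomial encoding length. We write $\xi^\pm:=\max\{\pm\xi,0\}$ and $d(X):=\sum_{i\in X}d(i)$, and $\operatorname{TV}$ denotes total variation.

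## 3 Systems and cuts

Our subproblems have the following form. A *system* has finitely many nodes and arcs. Node $v$ has an interval $I_v=[a_v,b_v]$ and continuous piecewise linear bounds $\underline Y_v\le\overline Y_v$ on it. Arc $e=(v,w)$ has a transit time $\tau_e$ and step functions $\ell_e\le r_e$ of arbitrary sign. These vanish unless $\theta\in I_v$ and $\theta+\tau_e\in I_w$.

A *flow* consists of measurable rates $\ell_e\le x_e\le r_e$ and absolutely continuous levels $\underline Y_v\le Y_v\le\overline Y_v$ with

$$Y_v'(\theta)=\sum_{e\in\delta^-(v)}x_e(\theta-\tau_e)-\sum_{e\in\delta^+(v)}x_e(\theta)\quad\text{a.e.}\tag{1}$$

Let $W$ contain two elements $v^-,v^+$ for each node. The *boundary vector* $d\in\mathbb R^W$ of a flow is given by $d(v^-):=Y_v(a_v)$ and $d(v^+):=-Y_v(b_v)$. It satisfies $d(W)=0$.

A *cut* $\chi$ consists of functions $\chi_v:I_v\to\{0,1\}$ with finitely many switches, all interior to $I_v$. The set $\partial\chi\subseteq W$ contains $v^-$ if $\chi_v(a_v)=1$, and $v^+$ if $\chi_v(b_v)=1$. For $e=(v,w)$ put $\Delta_e\chi(\theta):=\chi_v(\theta)-\chi_w(\theta+\tau_e)$, and define

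$$\operatorname{cap}(\chi):=\sum_e\int\big(r_e(\Delta_e\chi)^+-\ell_e(\Delta_e\chi)^-\big)+\sum_{\downarrow}\overline Y-\sum_{\uparrow}\underline Y .$$

The last two sums run over all switches from 1 to 0 and from 0 to 1, respectively. Each bound is evaluated at the node and time of the switch. Whether or not the bounds are respected, (1) and integration by parts give

$$d(\partial\chi)=\sum_e\int x_e\,\Delta_e\chi+\sum_\downarrow Y-\sum_\uparrow Y.\tag{2}$$

We need the following form of the MaxFlow-MinCut Theorem of [14, 16]. A short proof is in Appendix B.

**Lemma 1** *A vector $d$ with $d(W)=0$ is the boundary vector of a flow if and only if $d(\partial\chi)\le\operatorname{cap}(\chi)$ for every cut $\chi$.*

**Lemma 2** *If a system has a flow, then its boundary vectors form the base polyhedron $B(f)$ of a submodular function $f$. Moreover, $f(X)$ is the maximum of $d(X)$ over all flows.*

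*Proof* Let $f(X):=\inf\{\operatorname{cap}(\chi)\mid\partial\chi=X\}$. Since a flow exists, Lemma 1 shows that $f$ is finite, that $f(\emptyset)=f(W)=0$, and that $B(f)$ is the set of boundary vectors.

Each term of $\operatorname{cap}$ is a convex function of a difference, either $\Delta_e\chi(\theta)$ or $\chi_v(\theta-)-\chi_v(\theta+)$. Hence $\operatorname{cap}$ is submodular with respect to pointwise maximum and minimum, and so is $f$. The last assertion is a general property of base polyhedra (Appendix A). □

## 4 One-sided storage bounds

We begin with unbounded storage. A *reservoir network* consists of nodes, pipes, inlets, and outlets. Each pipe, inlet, and outlet has a rate $r$ and a window $[p,q)$.

- A pipe joins two nodes, has a transit time of either sign, and can be entered at any rate in $[0,r]$ during its window.
- An inlet or outlet belongs to one node and is assigned an *amount* $c\in[0,r(q-p)]$.
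- An inlet delivers as early as possible, namely $\min\{c,r(\theta-p)^+\}$ by time $\theta$.
- An outlet withdraws as late as possible, namely $(c-r(q-\theta)^+)^+$ by time $\theta$.

A vector of amounts is *realizable* if some pipe flows keep all levels nonnegative, starting and ending at zero. The next lemma is proved in Appendix B.

**Lemma 3** *For every reservoir network there is a submodular function $o$ on the inlets, the outlets, and two auxiliary elements per pipe, with the following property. Amounts $c$ are realizable if and only if $b\in B(o)$, where $b_i=c_i$ at inlets, $b_i=-c_i$ at outlets, and $b$ has prescribed values at the auxiliary elements. The function $o$ vanishes on the empty set and on the ground set. It can be evaluated, and step pipe flows for realizable amounts can be found, in strongly polynomial time.*

A system is *one-sided* if each node is either *low*, with $\overline Y_v=\infty$, or *high*, with $\underline Y_v=-\infty$. The other bound is finite. An arc is *mixed* if its ends have different types.

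**Lemma 4** *Let a one-sided system, a set $X\subseteq W$, and a compact interval for each coordinate of $d$ be given. Suppose that some flow has its boundary vector in these intervals. Then a step flow maximizing $d(X)$ among all such flows can be computed in strongly polynomial time.*

*Proof* Put $Z_v:=Y_v-\underline Y_v$ at low nodes and $Z_v:=\overline Y_v-Y_v$ at high nodes. The level constraints become $Z_v\ge0$. Write $x_e=\ell_e+x'_e$, and split each arc into pipes on which $r_e-\ell_e$ is constant. We build one reservoir network on the low nodes and one on the high nodes, both with levels $Z$.

The rates $\ell_e$ and the level bounds contribute a known step function to $Z_v'$. We represent it by inlets and outlets with their full amounts prescribed. The value $Z_v(a_v)$ becomes the amount of an inlet with a window before $I_v$, and $Z_v(b_v)$ the amount of an outlet with a window after $I_v$. Their rates are chosen large enough for the given intervals. Pipes are of four kinds.

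- A low-to-low pipe is retained.
- A high-to-high pipe $(v,w)$ increases $Z_v$ at departure and decreases $Z_w$ at arrival. It becomes a pipe $(w,v)$ with transit time $-\tau_e$ and window shifted by $\tau_e$.
- A low-to-high pipe decreases $Z$ at both ends. For a given total amount, sending as late as possible is therefore best for both ends. It becomes an outlet in each network, with equal amounts.
- A high-to-low pipe increases $Z$ at both ends, so sending as early as possible is best for both. It becomes an inlet in each network, with equal amounts.

In the last two cases the window at the head is shifted by $\tau_e$. Every flow thus yields two realizable vectors that agree on the mixed pipes. Conversely, realizations of two such vectors combine to a flow.

Let $o_1,o_2$ be the functions of Lemma 3, with disjoint ground sets $W_1,W_2$. The condition $b^1\in B(o_1)$, $b^2\in B(o_2)$ says that $(b^1,-b^2)$ is a base of the submodular function

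$$S\mapsto o_1(S\cap W_1)+o_2(W_2\setminus S).$$

Add a root, which this function ignores. Join the two elements of each mixed pipe by a static arc, and join the root to every other element. If $(b^1,-b^2,0)$ is the excess vector of a static flow on these arcs, then the mixed amounts agree, and conversely. All remaining conditions are bounds on the static arcs. Up to a constant, $d(X)$ is a linear function of the static flow with coefficients in $\{0,\pm1\}$. Theorem 3 finds optimal amounts, and Lemma 3 supplies the pipe flows. □

## 5 Short periods

The *volume* of a node $v$ in a system is

$$\operatorname{TV}(\underline Y_v)+\operatorname{TV}(\overline Y_v)+\sum_e\int\max\{|\ell_e|,|r_e|\},$$

where the sum runs over the incident arcs and counts loops twice. We call $v$ a *cell* if its volume is at most $\frac12(\overline Y_v(a_v)-\underline Y_v(a_v))$.

Let $\mu_v$ be the midpoint of the two bounds at time $a_v$. A cell starting at or below $\mu_v$ cannot violate its upper bound. A cell starting at or above $\mu_v$ cannot violate its lower bound. In particular, every system of cells has a flow.

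**Lemma 5** *For a system of cells, the function $f$ of Lemma 2 can be evaluated in strongly polynomial time. A step flow with any given boundary vector $d\in B(f)$ can also be found in strongly polynomial time.*

*Proof* Given $X$, call $v$ high if $v^-\in X$ and $v^+\notin X$, and low otherwise. Take a flow maximizing $d(X)$.

If a low cell starts above $\mu_v$, subtract a constant from $Y_v$ so that it starts at $\mu_v$. If a high cell starts below $\mu_v$, add a constant likewise. These changes preserve feasibility and do not decrease $d(X)$.

We may therefore require $Y_v(a_v)\le\mu_v$ at low cells and $Y_v(a_v)\ge\mu_v$ at high cells. One bound at each cell is then redundant, and Lemma 4 computes $f(X)$.

Given $d$, call $v$ low exactly if $d(v^-)\le\mu_v$, and apply Lemma 4 with all coordinates fixed. □

Lemmas 2 and 5 and Theorem 3 give the following.

**Corollary 1** *Let a system of cells be given, together with a static network whose node set contains $W$. Consider the static flows within given arc bounds whose excess is zero outside $W$ and is a boundary vector on $W$. If there is one, then one maximizing the flow on a chosen arc can be computed in strongly polynomial time, together with a corresponding step flow in the system.*

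We apply this by *subdividing* the interval of each node into cells and splitting the arcs accordingly. For consecutive cells $C,C'$ of a node we introduce a static *junction*, with an arc from $C^+$ and an arc to $C'^-$. These arcs receive bounds too large to matter. Zero excess at the junction says that $C'$ starts at the level at which $C$ ends. Atoms can be represented by further static arcs between junctions.

## 6 Long periods

Subdividing the whole horizon may produce exponentially many cells. This section treats a long period with constant data without doing so.

Throughout the section there are no atoms, $0\le\tau_e\le1$, and the bounds $0\le\ell_e\le r_e$ and $U_v\ge1$ are constants. Here $\rho$ denotes a positive integer with $\sum_e r_e\le\rho$. We put

$$L:=3n+6\rho+2.$$

A *plan* of length $H\ge2$ consists of rates $x_e:[-1,H]\to[\ell_e,r_e]$ and levels $Y_v$ on $[0,H]$ satisfying (1). It is *feasible at* $\theta$ if $0\le Y_v(\theta)\le U_v$ for all $v$. Two plans are *equivalent* if their rates agree on $[-1,0]\cup[H-1,H]$ and their levels agree at $0$ and $H$. A *repair* is an equivalent plan that is feasible everywhere.

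Replacing a rate by its mean on a subinterval of $[0,H-1]$ gives an equivalent plan. We write $\hat Y_v$ for the affine function that agrees with $Y_v$ at $0$ and $H$.

We also consider repairs for other level bounds $\underline Y,\overline Y$, and we sometimes *freeze* arcs, whose rates must then stay unchanged. The differences between the repairs and a given step plan $(x,Y)$ are the flows with boundary vector zero in a *residual system*. Its level bounds are $\underline Y-Y$ and $\overline Y-Y$. Its rate bounds are $\ell_e-x_e$ and $r_e-x_e$ on $[0,H-1]$ for unfrozen arcs, and zero otherwise. The capacity of a cut in this system is

$$\operatorname{slack}(\chi)=\sum_{e\text{ unfrozen}}\int_0^{H-1}\!\big((r_e-x_e)(\Delta_e\chi)^++(x_e-\ell_e)(\Delta_e\chi)^-\big)+\sum_\downarrow(\overline Y-Y)+\sum_\uparrow(Y-\underline Y).\tag{3}$$

By (2), equivalent plans with the same frozen rates give the same slack. By Lemma 1, a repair exists if and only if no cut has negative slack.

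This criterion also holds for one-sided bounds, where a switch using an infinite bound gives infinite slack. Indeed, a sufficiently large finite bound is never attained. Since the switches at a node alternate, every cut using that bound has positive slack.

**Lemma 6** *Suppose that the unfrozen rates of a plan are constant on $[0,H-1]$, and that each function $Y_v-\underline Y_v$ and $\overline Y_v-Y_v$ is concave or infinite on $[1,H-1]$. Let $\chi$ be a cut of finite slack with at most $J$ switches in $[2,H-2]$. Then some cut of no larger slack has all its switches within distance $J+2$ of $0$ or $H$.*

*Proof* Assume $H>4$. The switches divide $[2,H-2]$ into at most $J+1$ gaps. Call a gap long if its length exceeds 1.

If there are two long gaps, translate all switches between them by a common amount, keeping both lengths at least 1. For a gap $(g,g')$, the function $\Delta_e\chi$ is constant on $(g,g'-\tau_e)$. The translation lengthens one such interval, shortens the other, and shifts everything between them. The arc terms of (3) are therefore affine in the amount of translation, and the other terms are concave.

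Hence one of the two extreme translations does not increase the slack. It reduces the number of long gaps. Once at most one long gap remains, the assertion holds. □

**Lemma 7** *A step plan that is feasible within distance $L$ of $0$ and $H$ has a repair.*

*Proof* Assume $H>2L$, and suppose that $\chi$ has negative slack. The function $\psi_e(\xi):=r_e\xi^+-\ell_e\xi^-$ is convex and $r_e$-Lipschitz. Integrating by parts in (3) gives

$$\operatorname{slack}(\chi)=\sum_e\int_0^{H-1}\psi_e(\Delta_e\chi)+\sum_\downarrow U+\text{terms depending only on }\chi|_{[0,1]\cup[H-1,H]}.$$

Let $k_v$ count the downward switches of $v$ in $I:=[2,H-2]$. If $\sum_v(k_v-1)^+<3\rho$, then $I$ contains at most $\sum_v(2k_v+1)\le3n+6\rho$ switches.

Otherwise, let $\pi_v$ be the mean of $\chi_v$ on $I$. For uniformly random $\lambda\in(0,1)$ and $X:=\{v\mid\pi_v>\lambda\}$, the expectation of $\psi_e(1_X(v)-1_X(w))$ is $\psi_e(\pi_v-\pi_w)$. Choose $\lambda$ so that the sum over all arcs is at most its expectation, and replace $\chi$ by $1_X$ in the interior of $I$.

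For $e=(v,w)$, Jensen's inequality shows that the old integral over $I$ is at least $|I|\psi_e(\pi_v-\pi_w)-r_e$. The new one is at most $|I|\psi_e(1_X(v)-1_X(w))+r_e$. The integral over $[1,2]$ grows by at most $r_e$. Thus the arc terms grow by at most $3\rho$ in total.

Each node now has at most $\min\{k_v,1\}$ downward switches in $I$. Since $U_v\ge1$, this saves at least $3\rho$. The slack stays negative, and $I$ contains at most $2n$ switches.

In either case, average all rates over $[0,H-1]$. The levels become affine on $[1,H-1]$, so Lemma 6 yields a cut of negative slack with all switches within distance $L$ of the ends. But for that cut and the given plan, every term of (3) is nonnegative. This is a contradiction. □

It remains to compute a repair. We first show that its levels can be kept close to $\hat Y$.

**Lemma 8** *Let the level bounds be constant, possibly one-sided, and allow frozen arcs. If a step plan has a repair and $\sum_v\operatorname{TV}(Y_v-\hat Y_v)\le R$, then it has a repair whose levels are within $R$ of $\hat Y$.*

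*Proof* Tighten the bounds to $\max\{\underline Y,\hat Y-R\}$ and $\min\{\overline Y,\hat Y+R\}$. The function $\hat Y$ lies between them. A cut whose switches use only unchanged bounds keeps its nonnegative slack.

For any other cut, the switch terms of (3) sum to at least $R$ if $Y$ is replaced by $\hat Y$. Since $Y-\hat Y$ vanishes at both ends, this replacement changes the sum by $\big|\sum_v\int\chi_v(Y_v-\hat Y_v)'\big|\le R$. □

We shall check the hypothesis by the following observation:

$$Y_v'=\text{const}+g_v\quad\Longrightarrow\quad\operatorname{TV}(Y_v-\hat Y_v)\le2\int|g_v|.\tag{4}$$

**Lemma 9** *Let a step plan have a repair, and let $Q\ge1$. One can compute an equivalent step plan that, within distance $Q$ of $0$ and $H$, is feasible and satisfies $|Y_v-\hat Y_v|\le8\rho$ for all $v$. The number of operations is polynomial in $\rho$, $Q$, and the size of the plan.*

*Proof* Average all rates over $[0,H-1]$. Then (4) applies with functions $g_v$ supported on $[0,1]\cup[H-1,H]$ and $\sum_v|g_v|\le2\rho$. So Lemma 8 applies with $R=8\rho$.

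In the residual system for the tightened bounds, the two level bounds differ by at least 1 and have slopes of absolute value at most $2\rho$. An interval of length at most $1/(12\rho)$ is therefore a cell. Subdivide the times within distance $Q$ of the ends into such cells. Make the remaining interval, if any, a single cell by relaxing its residual level bounds to $\pm2\rho H$. Now apply Corollary 1, with boundary values zero at $0$ and $H$. □

Next we consider narrow rate bounds. Put

$$\beta_0:=\frac1{4(n+1)(8n+28)}.$$

**Lemma 10** *Suppose that $\beta:=\sum_e(r_e-\ell_e)\le\beta_0$. Let a step plan of length $H\ge2L$ have a repair, and let $|Y_v(H)-Y_v(0)|\le U_v/2$ for all $v$. Then a step repair can be computed in strongly polynomial time.*

*Proof* Call $v$ low if both its end levels are at most $U_v-\frac14$. Otherwise both are at least $\frac14$, and we call $v$ high. Drop the upper bounds at low nodes and the lower bounds at high nodes. Lemma 4 computes a repair for these one-sided bounds.

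Rearrange the mixed rates on $[0,H-1]$ while keeping their totals. Low-to-high arcs use first $\ell_e$ and then $r_e$, and high-to-low arcs use first $r_e$ and then $\ell_e$. As in Lemma 4, the one-sided bounds still hold.

Now average the mixed rates over $[n+3,H-n-3]$ and freeze them. They remain monotone on $[0,H-1]$. The resulting plan $x^1$ satisfies the one-sided bounds within distance $n+2$ of the ends. Obtain $(x^2,Y^2)$ from it by averaging all other rates over $[0,H-1]$.

On $[1,H-1]$, the level $Y^2_v$ is concave at low nodes and convex at high nodes. A cut of finite slack has at most one switch per node. Apply Lemma 6 to $x^2$ with $J=n$, and evaluate the resulting cut with $x^1$. This shows that every slack is nonnegative. Hence a one-sided repair with these frozen rates exists.

Each $(Y_v^2)'$ is constant on $[n+4,H-n-3]$. On the remaining set, of measure $2n+7$, the absolute deviations from these constants sum to at most $2\beta$. By (4), Lemma 8 applies with $R:=(8n+28)\beta$. We can thus use Lemma 4 again, with the mixed arcs frozen, to compute an equivalent plan $(x,Y)$ with

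$$Y_v\ge\max\{0,\hat Y_v-R\}\ \ (v\text{ low}),\qquad Y_v\le\min\{U_v,\hat Y_v+R\}\ \ (v\text{ high}).$$

This plan also satisfies the dropped bounds. Since the mixed arcs are frozen, $\sum_{v\text{ low}}(Y_v-Y^2_v)$ is, up to sign, the change in the amount in transit between low nodes. Its absolute value is at most $\beta$. Therefore $\sum_{v\text{ low}}(Y_v-\hat Y_v)\le R+\beta$, while each summand is at least $-R$. For low $v$ we get

$$Y_v\le\hat Y_v+(n+1)R\le\hat Y_v+\tfrac14\le U_v.$$

The same argument with reversed signs gives $Y_v\ge0$ for high $v$. □

The general case reduces to polynomially many narrow ones. We pass gradually from a smoothed copy of the beginning of the plan to a smoothed copy of its end.

**Lemma 11** *Given a step plan that is feasible within distance $L$ of $0$ and $H$, a step repair can be computed with a number of operations polynomial in $\rho$ and the size of the plan.*

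*Proof* Define the polynomially bounded integers

$$A:=2L+1,\qquad K:=6m\rho/\beta_0,\qquad h:=K(K+3)A,\qquad Q:=h+(K+3)A.$$

By Lemmas 7 and 9, we may assume that the plan $(x,Y)$ is feasible and within $8\rho$ of $\hat Y$ on the *end zones* $[0,Q]$ and $[H-Q,H]$. If $H\le2Q$ we are done, so let $H>2Q$.

*Construction of a new plan.* Let $M$ be the total number of pieces of $x$. Let $\xi$ be uniform on $\{0,1/M,\dots,h-1/M\}$, and let $\kappa$ be independent and uniform on $\{1,\dots,K\}$. Expectations are thus sums of polynomially many terms. Put $\Theta_{-1}:=0$, $\Theta_{K+1}:=H-A$, and

$$\Theta_k:=(k+1)A+\xi+(H-Q)\,1_{\{\kappa\le k\}}\qquad(0\le k\le K).$$

Then $\Theta_{k+1}\ge\Theta_k+A$, and each $[\Theta_k,\Theta_k+A]$ lies in an end zone. Let $\theta_k:=\mathbb E\Theta_k$. On the *block* $[\theta_k,\theta_k+A]$ define

$$x^*(\theta_k+\eta):=\mathbb E\,x(\Theta_k+\eta).$$

On the gap between blocks $k$ and $k+1$, use the constant rate vector with total $\mathbb E\int_{\Theta_k+A}^{\Theta_{k+1}}x$. Keep the rates on $[-1,0]$ and the initial levels. All new rates lie within the rate bounds.

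By induction, $\int_0^{\theta_k+\eta}x^*=\mathbb E\int_0^{\Theta_k+\eta}x$ for $0\le\eta\le A$. Since $\tau_e\le1$, it follows that

$$Y^*(\theta_k+\eta)=\mathbb E\,Y(\Theta_k+\eta)\qquad(1\le\eta\le A).\tag{5}$$

The new plan is equivalent to the old one. It is feasible on $[0,A]$ and at the times in (5).

*Rates on the blocks.* Let $z^-$ and $z^+$ be the mean rate vectors on the two end zones, and put $z^k:=(1-k/K)z^-+(k/K)z^+$.

An average of $x_e$ over the $Mh$ values of $\xi$ differs from the mean over the corresponding interval of length $h$ by at most $r_eM/(Mh)\le r_e/K$. That mean differs from the mean over its end zone by at most $r_e(Q-h)/Q\le r_e/K$. Hence, for $0\le k<K$, every rate on blocks $k$ and $k+1$ is within $3\rho/K$ of the corresponding coordinate of $z^k$.

*Rates on the gaps.* Consider an interval of length at least $Q$ with both ends in the end zones. The amount dispatched towards $v$ during this interval, minus the amount leaving $v$, is the change of $Y_v$ plus the change of the amount in transit to $v$. The static excess at $v$ of the mean rate vector therefore differs from the slope of $\hat Y_v$ by at most $17\rho/Q$.

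For $0\le k<K$, both $z^k$ and the rate vector $z$ on the gap after block $k$ are convex combinations of such means. So $z-z^k$ has excess at most $34\rho/Q$ in absolute value at each node. Decompose $z-z^k$ into paths and cycles that conform to its signs. The paths have total value at most $17n\rho/Q\le\rho/K$.

Replace $z$ by $z^k$ plus these paths. The new vector lies coordinatewise between $z^k$ and $z$, so it respects the rate bounds. Only a circulation has been removed, so equivalence and (5) are preserved.

*Repairing the segments.* Cut the plan at the times $\gamma_k:=\theta_k+L+1$ for $0\le k\le K$. Every segment is feasible within distance $L$ of its ends. The first and last segments have length at most $Q$ and are repaired by Lemmas 7 and 9.

For the segment $[\gamma_k,\gamma_{k+1}]$, restrict the rate bounds to within $3\rho/K$ of $z^k$. The plan obeys these bounds on $[\gamma_k-1,\gamma_{k+1}]$, and their total width is at most $6m\rho/K=\beta_0$. By Lemma 7, a repair within them exists.

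Unless $\kappa=k+1$, we have $\Theta_{k+1}=\Theta_k+A$. Shifting $\xi$ by $A$ changes only a fraction $A/h$ of its distribution. Hence (5) gives

$$|Y^*_v(\gamma_{k+1})-Y^*_v(\gamma_k)|\le U_v\,(1/K+A/h)\le U_v/2.$$

The segment has length at least $A>2L$, so Lemma 10 repairs it.

Each repair keeps the end levels of its segment and the rates on its last unit of time. The repairs therefore fit together. □

## 7 Main theorem

Consider a step instance with $U_{\min}>0$. If all densities vanish, it is a static problem on the departure and arrival times of the atoms and the breakpoints of the $U_v$. So assume $\rho>0$.

Take $U_{\min}$ as the unit of flow and $\max\{\tau,U_{\min}/\rho\}$ as the unit of time. The peak rates then sum to $\max\{\Lambda,1\}$. We round this number up to obtain the integer $\rho$ of Section 6.

Let $M_0:=\max\{1,\sum_eu_e(\mathbb R)\}$. Give $s$ and $t$ storage capacity $M_0$ on $[0,T)$. Add a *return atom* of capacity $M_0$ that leaves $t$ at time $T$ and reaches $s$ at time $0$. Flows obeying the storage bounds at all nodes then correspond to $s$-$t$ Borel flows, and the value is the load of the return atom.

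The *events* are $0$, $T$, the breakpoints of all $r_e$ and $U_v$, and the departure and arrival times of the atoms. For consecutive events $a<b$ with $b-a>2L+1$, we call $(a+1+L,\,b-L)$ a *core*.

> **Maximum Borel Flow Algorithm**
> 1. Drop the storage bounds on all cores, and compute a maximum step flow for this relaxation.
> 2. For each core, with events $a<b$, repair the flow on $[a+1,b]$.

**Theorem 1** *Every step instance with $U_{\min}>0$ has a maximum $s$-$t$ Borel flow that is a step flow. Such a flow can be computed with a number of arithmetic operations polynomial in $N$ and $\Lambda$. In particular, its number of atoms and pieces is polynomial in $N$ and $\Lambda$. For rational data, the running time is polynomial in the encoding length and $\Lambda$.*

*Proof* For Step 1, make each core a single cell at each node, with the bounds $\pm2M_0$, which exclude no flow. Subdivide the rest of $[0,T]$ at the events and further into intervals of length at most $1/(4\rho)$. These have volume at most $\frac12$, so they are cells for the bounds $0$ and $U_v$. There are $O(nNL\rho)$ cells.

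Connect the cells by junctions, including junctions at times $0$ and $T$, and represent the atoms by static arcs. Corollary 1 maximizes the load of the return atom. As we have only relaxed constraints, this load is at least the value of every $s$-$t$ Borel flow.

For each core, the rates on $[a,b]$ and the levels on $[a+1,b]$, with left limits taken at $b$, form a step plan. This plan is feasible within distance $L$ of its ends. Lemma 11 repairs it. The repair changes rates only on $[a+1,b-1]$ and levels only on $(a+1,b)$, and it changes no atom. After Step 2 the flow is feasible and has the same value. It is therefore maximum.

The subroutines are nested to bounded depth, and the repairs of different cores and segments are independent. The data thus pass through a bounded number of polynomial stages. This gives the bounds on both the number of operations and the encoding lengths. □

## 8 The role of storage

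The positivity of $U_{\min}$ and a dependence on $\Lambda$ are both needed in Theorem 1.

*Example 1* Let $\alpha:=(\sqrt5-1)/2$ and $T:=1+\alpha$. There is one intermediate node $v$, with storage capacity $\varepsilon\ge0$ on $[0,T)$. The arcs are as follows.

| Arc | Transit time | Rate | Window |
|---|---|---|---|
| $(s,v)$ | $0$ | $\alpha$ | $[0,1)$ |
| $(v,t)$ | $0$ | $1$ | $[1,T)$ |
| loop 1 at $v$ | $\alpha$ | $1$ | $[0,1)$ |
| loop 2 at $v$ | $1$ | $1$ | $[0,\alpha)$ |

Saturate the first two arcs and use the loop rates $x_1^*(\theta)=\theta$ and $x_2^*(\theta)=\alpha-\theta$. Then $Y_v=0$ throughout. Hence every maximum flow saturates the first two arcs. For $\varepsilon>0$ we have $\Lambda=(3+\alpha)/\varepsilon$.

**Theorem 2**

(i) *In Example 1 with $\varepsilon=0$, no maximum flow is a step flow. With $\varepsilon>0$, every maximum step flow has at least $(72\varepsilon)^{-1/3}=\Omega(\Lambda^{1/3})$ pieces.*

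(ii) *For rational step instances with $U_{\min}>0$ and unrestricted $\Lambda$, it is NP-hard to decide whether the maximum value is at least 1.*

*Proof* (i) Let the loop rates $x_1,x_2$ of a maximum step flow have $k$ pieces in total. On the circle $\mathbb R/T\mathbb Z$ define $g(\theta):=x_1(\theta)$ on $[0,1)$ and $g(\theta):=-x_2(\theta-1)$ on $[1,T)$. Define $g^*$ likewise.

The net outflow from $v$ into the loops is $g(\theta)-g(\theta-\alpha)$. So $D:=g-g^*$ satisfies $D(\theta)-D(\theta-\alpha)=-Y_v'(\theta)$, where $Y_v$ is continuous on the circle. Moreover, $D$ has slope $-1$ away from $k$ points. Put $\delta:=1/(6k)$ and

$$P(\theta):=\int_0^\delta\big(D(\theta+\eta)-D(\theta-\eta)\big)\,d\eta.$$

Then $P$ has mean zero, and $P=-\delta^2$ at distance at least $\delta$ from the $k$ points. Also,

$$|P(\theta)-P(\theta-\alpha)|=|Y_v(\theta+\delta)-2Y_v(\theta)+Y_v(\theta-\delta)|\le2\varepsilon.$$

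For $j\ge1$, let $i$ be the integer nearest to $j\alpha$. The product $(i-j\alpha)(i+j/\alpha)=i^2+ij-j^2$ is a nonzero integer, and $|i+j/\alpha|\le\frac12+\sqrt5\,j\le3j$. Hence $|i-j\alpha|\ge1/(3j)$. Since $\alpha/T=1-\alpha$, the points $\theta+j\alpha$ with $0\le j\le k$ are pairwise at least $2\delta$ apart on the circle. At one of them, therefore, $P=-\delta^2$.

Choosing $\theta$ with $P(\theta)\ge0$ gives $\delta^2\le2k\varepsilon$, that is, $72\varepsilon k^3\ge1$.

(ii) We adapt the reduction idea for zero storage in [3]. Let positive integers $a_1,\dots,a_k,b$ form a Subset Sum instance, and let $T:=1+b+\sum a_i$. Take nodes $v_0,\dots,v_k$ with storage capacity $2^{-k-1}$.

Join $v_{i-1}$ to $v_i$ by two arcs with transit times $0$ and $a_i$, each of rate 1 on $[0,T-\tau_e)$. The arcs $(s,v_0)$ and $(v_k,t)$ have transit time 0 and rate 1 on $[0,1)$ and $[b,b+1)$, respectively.

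A subset with sum $b$ gives a flow of value 1. If there is none, put $v_i$ on the source side during $[\sigma,\sigma+1)$ for every subset sum $\sigma$ of $a_1,\dots,a_i$. No arc contributes to this Borel cut, and it has fewer than $2^{k+1}$ intervals. Its capacity is less than 1, and it bounds the flow value by [14, Lemma 2]. □

## 9 Conclusion and future work

For step data and positive storage capacities, maximum Borel flows can be computed exactly, with arbitrary nonnegative real transit times. Apart from the size of the instance, the effort depends only on the ratio $\Lambda$.

Several questions remain. Our algorithm nests two submodular flow computations around a transshipment algorithm, and a direct combinatorial method would be preferable. It would also be useful to replace $\Lambda$ by a local parameter that compares each tank only with its incident pipelines. Finally, the averaging in Section 6 produces fractional rates. We do not know whether integral capacity rates permit an integral maximum flow within the same complexity bound.

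## A Preliminaries on submodular flows and transshipments

For a submodular function $f:2^W\to\mathbb R$ with $f(\emptyset)=f(W)=0$, the *base polyhedron* is

$$B(f):=\{d\in\mathbb R^W\mid d(W)=0,\ d(X)\le f(X)\text{ for all }X\subseteq W\}.$$

Edmonds' greedy algorithm shows that $\max_{d\in B(f)}d(X)=f(X)$; see [11]. The *excess* of a static flow at a node is its inflow minus its outflow.

The following theorem combines the submodular flow algorithms of [5, 10] with submodular function minimization [13, 19].

**Theorem 3** *Let a directed graph on $W$ have real lower and upper arc bounds and arc weights in $\{0,\pm1\}$. Let $f$ be given by an evaluation oracle. In strongly polynomial oracle time one can find a maximum-weight static flow within the bounds whose excess vector lies in $B(f)$, or decide that no such flow exists.*

Now consider a network with constant capacities, nonnegative real transit times, a time horizon, sources without incoming arcs, and sinks without outgoing arcs. Storage at intermediate nodes is unbounded, and these nodes start and end empty. For a set $X$ of terminals, let $o(X)$ be the maximum amount that can be sent within the horizon from the sources in $X$ to the sinks outside $X$.

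The next theorem is due to Ford and Fulkerson [9] and to Hoppe and Tardos [12], who credit the feasibility criterion to Klinz. For continuous time see [8, 18], and for arbitrary real transit times see [20].

**Theorem 4** *The function $o$ is submodular and can be evaluated in strongly polynomial time. A vector $b$ of supplies (nonnegative) and demands (nonpositive) can be satisfied within the horizon if and only if $b\in B(o)$. In that case a satisfying step flow can be computed in strongly polynomial time.*

## B Proof of technical lemmas

*Proof of Lemma 1* Necessity follows from (2).

For sufficiency, let $\mathcal K$ be the set of pairs $(x,Y)$ of families of $L^2$ functions that obey all bounds almost everywhere. It is nonempty, convex, and weakly compact. For a family $\varphi$ of continuous piecewise linear functions $\varphi_v$ on $I_v$, put

$$\Phi_\varphi(x,Y):=\sum_e\int x_e\,\Delta_e\varphi-\sum_v\int Y_v\varphi_v',\qquad\langle d,\varphi\rangle:=\sum_v\big(\varphi_v(a_v)d(v^-)+\varphi_v(b_v)d(v^+)\big).$$

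A pair in $\mathcal K$ is, up to null sets, a flow with boundary vector $d$ exactly if $\Phi_\varphi(x,Y)=\langle d,\varphi\rangle$ for all $\varphi$. This is the weak form of (1) with its boundary conditions.

Suppose that there is no such pair. By compactness, finitely many of these equations already have no common solution in $\mathcal K$. Finite-dimensional separation then gives a single $\varphi$ with $\max_{\mathcal K}\Phi_\varphi<\langle d,\varphi\rangle$.

Let $\chi^\lambda$ be the indicator of $\{\varphi>\lambda\}$. It is a cut for all but finitely many $\lambda$. Maximizing pointwise and changing variables on each linear piece of $\varphi$ gives

$$\max_{\mathcal K}\Phi_\varphi=\sum_e\int\big(r_e(\Delta_e\varphi)^+-\ell_e(\Delta_e\varphi)^-\big)+\sum_v\int\big(\overline Y_v(\varphi_v')^--\underline Y_v(\varphi_v')^+\big)=\int\operatorname{cap}(\chi^\lambda)\,d\lambda.$$

Since $d(W)=0$, we also have $\langle d,\varphi\rangle=\int d(\partial\chi^\lambda)\,d\lambda$. Hence some cut $\chi^\lambda$ violates the inequality. □

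*Proof of Lemma 3* Consider a pipe $(v,w)$ with transit time $\sigma$, rate $r$, and window $[p,q)$. Replace it by two nodes $g,g'$ and three permanent arcs of capacity $r$:

- $(v,g')$ with transit time $0$;
- $(g,g')$ with transit time $\sigma^-$;
- $(g,w)$ with transit time $\sigma^+$.

Give $g$ an inlet with window $[p-\sigma^-,q-\sigma^-)$, and give $g'$ an outlet with window $[p,q)$. Both have rate $r$ and the prescribed amount $r(q-p)$. These are the two auxiliary elements.

Choose a time interval $[T_0,T_1]$ containing all departure and arrival windows. Turn each inlet into a source, joined to its node by an arc of capacity $r$ and transit time $p-T_0$. Turn each outlet into a sink, reached by an arc of capacity $r$ and transit time $T_1-q$. Here $r,p,q$ are the data of that inlet or outlet. Let $o$ be the function of Theorem 4 for the interval $[T_0,T_1]$.

A realization gives a transshipment. For a pipe rate $x(\theta)$ with $\theta\in[p,q)$, send $x(\theta)$ into $(v,g')$ at time $\theta$. At time $\theta-\sigma^-$, send $x(\theta)$ into $(g,w)$ and $r-x(\theta)$ into $(g,g')$.

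Conversely, suppose that $b\in B(o)$, and take a step transshipment from Theorem 4. Let every source send as early as possible and every sink receive as late as possible. This only raises levels, and the terminals now behave as inlets and outlets.

For a pipe, define the following cumulative amounts:

- $F_1(\theta)$ has entered $(v,g')$ by time $\theta$;
- $F_2(\theta)$ has arrived along $(g,g')$ by time $\theta$;
- $F_3(\theta)$ has arrived along $(g,w)$ by time $\theta+\sigma$;
- $C(\theta):=r\,|[p,q)\cap(-\infty,\theta]|$.

The levels of $g$ at time $\theta-\sigma^-$ and of $g'$ at time $\theta$ are nonnegative. Hence

$$F_3\le C-F_2\le F_1,$$

with equality for large $\theta$. Put $F(\theta):=\max_{\eta\le\theta}(C-F_2)(\eta)$. This function is piecewise linear and nondecreasing. Its increments do not exceed those of $C$, because $F_2$ is nondecreasing. So $F'$ is an admissible step rate for the pipe.

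Since $F_1$ is nondecreasing, we have $F_3\le F\le F_1$, with equal totals. Using $F'$ in the pipe therefore lowers no level at $v$ or $w$ and leaves the final levels unchanged. Doing this for every pipe gives a realization. □
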